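# Beyond Observed Masks: The Sample Complexity of Mask-Conditional Conformal Prediction under General Missing Data Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

When covariates are missing, prediction sets should cover the response conditionally on the missingness pattern, or mask. In high dimension, however, almost every test mask is absent from the calibration sample. We determine how many calibration records are needed to reproduce the oracle mask-conditional set, on average over masks, when the mechanism is unknown. The score may come from any histogram tree ensemble on $d$ covariates. We give one procedure, which is exactly coordinate-wise valid and hides no observed feature, with two guarantees. For every distribution its error is $\widetilde O((\Gamma d/n)^{1/4})$, where $\Gamma-1$ is the $\chi^2$-information between the mask and the variable that drives it. Under strong mechanisms such as self-masking, this information is exponential in $d$. We show that it is nevertheless harmless if entries go missing independently given the data, with arbitrary probabilities in $[\eta,1-\eta]$. Error $\varepsilon$ then needs only $\Gamma_\eta\,d^{O(\log(1/\varepsilon)/\eta)}$ records, where $\Gamma_\eta$ depends on the law of the mask alone. Lower bounds show that the first rate is optimal up to a logarithm, and the second up to the constant in the exponent.

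## 1 Introduction

Conformal prediction turns a fitted model into sets $\hat C_\alpha(X)$ that contain the response with probability at least $1-\alpha$. With incomplete records, this average can conceal poor coverage for some masks $M\in\{0,1\}^d$. Zaffran et al. (2023) therefore asked for coverage conditional on $M$. Without assumptions, exact coverage on a rare mask forces uninformative sets (Zaffran et al., 2024).

Fan et al. (2026) use tree embeddings to obtain exact coverage given one coordinate of the mask, or given a mask seen in calibration. Their experiments suggest much more. With $d=100$, nearly all test masks are new, yet the average coverage shortfall is small, even for data missing not at random (MNAR). Their bound for general masks cannot explain this, because it is positive for at most $n_{\rm tree}+d+1$ of the $2^d$ masks. This leads to our question:

*How many records does it take to calibrate on unseen masks, without widening the sets, when the missingness mechanism is unknown?*

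Earlier answers assume data missing completely at random (MCAR), an accurate likelihood ratio, or an ordering of the masks. Appendix A reviews them and proves the claim above.

**Our contribution.** We approximate the conditional law of the score as a function of the mask, rather than the indicator of each mask.

(1) **The optimal rate for general mechanisms.** For every distribution, the error is $\widetilde O((\Gamma d/n)^{1/4})$ (Theorem 3.3). Under MCAR, $\Gamma=1$, so $n\gg d\log d$ suffices for every mask law. If missingness is driven by $r$ factors, observed or not, then $\Gamma\le(d+1)^r$.

(2) **Polynomial sample size under strong MNAR.** Under overlap, only the dependence among the missingness indicators can cause an exponential cost (Theorem 3.6). Their dependence on the data is unrestricted. The proof rests on a new compression theorem for conditional laws seen through an erasure channel.

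(3) **Matching lower bounds.** With fewer records, every procedure either undercovers or returns larger sets than the oracle (Theorem 3.9). The finite resolution of trees is essential: without it, even MCAR needs exponentially many records.

## 2 Background

A record $(\bar X,Y,M)$ consists of complete covariates, a response and a mask, with $M_j=1$ if covariate $j$ is missing. We observe $(X,Y)$, where $X$ is $\bar X$ with its missing entries replaced by NA. Records are i.i.d., and $\pi_m=\mathbb P(M=m)$. MCAR means $M\perp(\bar X,Y)$. The nonconformity score $S(X,Y)$ is fixed by a separate training split. The letters $C,c$ denote positive universal constants.

**Assumption 2.1 (finite resolution).** We have $S(X,Y)=s(Z,M)$ for a known function $s$, where $Z=Z(\bar X,Y)$ takes values in a known finite set $\mathcal Z$ with $|\mathcal Z|\ge2$. We write $V=\log|\mathcal Z|$.

A tree ensemble reads each covariate only through its bin. If $Y$ is a label, or is rounded to machine precision before scoring, then $V=O(d)$ for histogram ensembles of any size and depth. The same holds for any model whose inputs have fixed precision.

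A *kernel* $F$ assigns a finitely supported distribution function $F(\cdot\mid m)$ to each mask. Let $F^\star(t\mid m)=\mathbb P(S\le t\mid M=m)$, and put
$$\|F-G\|_m=\sup_t|F(t\mid m)-G(t\mid m)|,\qquad D(F,G)^2=\mathbb E\|F-G\|_M^2 .$$
Each record receives an independent $\xi\sim\mathrm{Unif}[0,1]$. Define
$$T_F(t,m,\xi)=(1-\xi)F(t-\mid m)+\xi F(t\mid m).$$
This variable is uniform when $t$ is drawn from $F(\cdot\mid m)$. Hence the *oracle set*
$$C^\star_\alpha(X)=\{y:T_{F^\star}(S(X,y),M,\xi)\le1-\alpha\}$$
has coverage exactly $1-\alpha$ on every mask. We measure a procedure by
$$\mathcal R=\mathbb P\big(Y\in\hat C_\alpha(X)\,\triangle\,C^\star_\alpha(X)\big).$$
If $\mathrm{cov}(m)$ is the coverage given $M=m$ and the calibration data, then
$$\mathbb E\sum_m\pi_m\,|\mathrm{cov}(m)-(1-\alpha)|\le\mathcal R .$$
So $\mathcal R$ bounds the shortfall risk of Fan et al. (2026), with masks weighted by their probabilities. It also penalizes sets that gain coverage by being uninformative.

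## 3 Methodology

The calibration sample consists of three folds of size $n\ge3$.

**Candidates.** A *product function* has the form $\lambda(m)=\prod_j\lambda_j(m_j)$ with nonnegative factors. Product functions $\lambda^1,\dots,\lambda^N$ define a *gate*
$$\gamma_k(m)=\lambda^k(m)\Big/\sum_l\lambda^l(m),$$
which we set to $(1,0,\dots,0)$ when the denominator vanishes. To round a gate, replace $\gamma_k$ by $\lfloor n\gamma_k\rfloor/n$ for $k\ge2$ and give the remaining mass to $k=1$. Let $\mathcal W_N$ contain one rounded gate for each distinct restriction to the masks of the first fold.

A *dictionary* is a finite set of kernels. We use
$$\mathcal E_0=\{(t,m)\mapsto\mathbf 1\{s(z,m)\le t\}:z\in\mathcal Z\}$$
and the dictionaries $\mathcal E_{b,L}$ of Theorem 3.7, for $2\le b,L\le n$. For each such $\mathcal E$ and each $N\le n$, the candidates are
$$F(t\mid m)=\sum_{k=1}^N\gamma_k(m)G_k(t\mid m),\qquad\gamma\in\mathcal W_N,\quad G_k\in\mathcal E .$$
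Give $F$ the weight $\kappa(F)=3\log n+\log|\mathcal W_N|+N\log|\mathcal E|$, minimized over its representations. Then $\sum_Fe^{-\kappa(F)}\le1$.

**Fitting via pairwise tests.** For candidates $F,G$, let $t=t(m)$ maximize $|F(t\mid m)-G(t\mid m)|$, chosen symmetrically in $F$ and $G$. Put
$$\ell_{F,G}=\big(\mathbf 1\{S\le t\}-F(t\mid M)\big)^2-\big(\mathbf 1\{S\le t\}-G(t\mid M)\big)^2 .$$
With $P_n$ the average over the second fold, define
$$\Lambda(F,G)=P_n\ell_{F,G}+\frac{16}{n}\big(\kappa(F)-\kappa(G)\big),\qquad\hat F\in\arg\min_F\max_G\Lambda(F,G).$$

**Conformal step.** Compute $T^i=T_{\hat F}(S^i,M^i,\xi^i)$ on the third fold, and on the test point with candidate response $y$. Let $\hat g^y$ minimize the level-$(1-\alpha)$ pinball loss of these $n+1$ values over affine functions of $m$. Ties are broken symmetrically in the points. Output
$$\hat C_\alpha(X)=\{y:T_{\hat F}(S(X,y),M,\xi)\le\hat g^y(M)\}.$$
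This step follows Gibbs et al. (2025), and it preserves the coordinate-wise guarantee of Fan et al. (2026).

**Proposition 3.1.** For every distribution, $\mathbb P(Y\in\hat C_\alpha(X)\mid M_j=a)\ge1-\alpha$ whenever $\mathbb P(M_j=a)>0$.

### 3.1 Arbitrary mechanisms

For any $U$ defined jointly with $M$, let $w(u,m)=\mathbb P(M=m\mid U=u)/\pi_m$, and set
$$\Gamma(U)=\mathbb E\,w(U,M),\qquad\psi_U(N)=\mathbb E\min\{1,w(U,M)/N\}\le\Gamma(U)/N .$$
Thus $\Gamma(U)-1$ is the $\chi^2$-information between $U$ and $M$.

**Definition 3.2.** A possibly unobserved variable $U$ is a *driver* if
$$\mathbb P(M=m\mid\bar X,Y,U)=\nu(m)\lambda_U(m)$$
for some fixed function $\nu\ge0$ and some product functions $\lambda_u$.

**Theorem 3.3.** Under Assumption 2.1, put $\bar V=V+d\log(nd)$. For every distribution and every driver $U$,
$$\mathcal R\le C\min_{1\le N\le n}\Big(\psi_U(N)+\frac{N\bar V}{n}\Big)^{1/2}+C\Big(\frac dn\Big)^{1/4}.$$
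In particular,
$$\mathcal R\le C\Big(\frac{\Gamma(U)\,\bar V}{n}\Big)^{1/4}.$$

The procedure does not know $U$, $\nu$ or $\lambda$, and none of them has to be identifiable.

**Proposition 3.4.**

(i) Under MCAR, a constant is a driver, with $\Gamma=1$.

(ii) The mask itself is always a driver, and $\Gamma(M)$ is the number of possible masks.

(iii) Let $U\in\mathbb R^r$. Suppose that, given $U$, the $M_j$ are independent with $\mathbb P(M_j=1\mid U)=\phi_j(\langle a_j,U\rangle)$ for monotone functions $\phi_j$. Then $\Gamma(U)\le(d+1)^r$.

Part (iii) covers logistic missingness driven by $r$ covariates. It also covers MNAR mechanisms driven by the response or by $r$ latent factors.

### 3.2 Mechanisms with overlap

Let $\bar X$ be uniform on $\{\pm1\}^d$, and let each entry be missing with probability $\eta$ or $1-\eta$ according to its own sign. By data processing, every driver has $\Gamma\ge(1+(1-2\eta)^2)^d$. The last bound of Theorem 3.3 then asks for exponentially many records. We show that polynomially many suffice.

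**Assumption 3.5 (overlap).** Given $(\bar X,Y)$, and possibly other unobserved variables, the $M_j$ are independent with success probabilities in $[\eta,1-\eta]$.

These probabilities may be arbitrary functions of the whole record. Consider all ways of writing $\pi$ as a mixture of product laws with success probabilities in $[\eta,1-\eta]$. Let $\Gamma_\eta(\pi)$ be the infimum of $\Gamma(U)$ over their mixing variables $U$. This quantity depends on $\pi$ only: $U$ need not explain any of the dependence between mask and data. In the example above, $\Gamma_\eta(\pi)=1$.

**Theorem 3.6.** Suppose Assumptions 2.1 and 3.5 hold, and let $0<\varepsilon\le\eta\le1/4$. Then $\mathcal R\le\varepsilon$ whenever
$$n\ge\Gamma_\eta(\pi)\,\big(d(V+2)\big)^{C\log(1/\varepsilon)/\eta}.$$

For example, suppose the covariates follow an $r$-factor model with independent noise, and each is self-masked through a monotone link with values in $[\eta,1-\eta]$. Proposition 3.4(iii) gives $\Gamma_\eta(\pi)\le(d+1)^r$. The sample size is then polynomial in $d$ for every law of $Y$ given $\bar X$.

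The main ingredient is the following result. Call $(Z,M)$ *$\eta$-erasable*, for $0<\eta<1$, if the coordinates of $M$ are independent and
$$\mathbb P(Z=z\mid M=m)=\mathbb E_R\,Q(z\mid R,m_{R^c})\tag{1}$$
for some Markov kernel $Q$. Here $R$ contains each index independently with probability $\eta$.

**Theorem 3.7 (compression).** For integers $b,L\ge2$ there is a dictionary $\mathcal E_{b,L}$, depending only on $s$, $b$ and $L$, such that
$$\log|\mathcal E_{b,L}|\le(V+1)^{b+1}(2d)^{Cb\log(bL)}.$$
For every $\eta$-erasable pair with $\eta\ge16/b$, some $G\in\mathcal E_{b,L}$ satisfies $D(G,F^\star)\le2/L$.

**Proof sketch.** The kernel $Q$ has exponentially many free parameters. The score depends arbitrarily on the mask, so $F^\star$ need not be close to a low-degree polynomial in $m$. We expand in the hidden set $R$ instead. This shows that coverage has low complexity along a random block of coordinates when the others are fixed. Successive convex projections along $b$ blocks then recover it from a grid of polynomial size. Multiplicative weights passes from coverage functions to the whole kernel. Appendix C gives the proof.

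**Remark 3.8 (pattern mixtures).** The proof of Theorem 3.6 only needs a variable $U$ given which $(Z,M)$ is $\eta$-erasable. Suppose $M$ has independent coordinates, $\bar X\mid M\sim\mathcal N(\mu+BM,\Sigma)$ with $\sigma^2BB^\top\preceq\Sigma$, and $Y\perp M\mid\bar X$. Then $(\bar X,Y)$ can be generated from $M+\mathcal N(0,\sigma^2I)$. The laws $\mathcal N(0,\sigma^2)$ and $\mathcal N(1,\sigma^2)$ share mass $2\Phi(-1/(2\sigma))$. So the bound holds with $\Gamma=1$ for every $\eta\le1/4$ below this mass.

### 3.3 Lower bounds

The lower bounds concern all procedures, whether or not they use the score. For binary labels, let $\mathrm{size}(m)$ be the expected cardinality of the set given $M=m$ and the calibration data. Let $\mathrm{size}^\star(m)$ be that of the oracle, and define
$$\mathcal L=\mathbb E\sum_m\pi_m\Big[\big(1-\alpha-\mathrm{cov}(m)\big)_++\big(\mathrm{size}(m)-\mathrm{size}^\star(m)\big)_+\Big].$$
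In our constructions, each label has probability at least $1/4$ given $X$. Then $\mathbb E|\hat C_\alpha\triangle C_\alpha^\star|\le4\mathcal R$, and hence $\mathcal L\le5\mathcal R$.

**Theorem 3.9.** Let $\alpha\le1/4$ and let $d$ be even. In each case below there is a fixed score such that every procedure using $n$ records incurs the stated loss under some distribution of the stated kind.

(a) Let $d\ge d_0(\alpha)$, $n\le e^{d/100}$ and $\Gamma=2^r$ for an integer $0\le r\le d/2$. With binary covariates and a driver satisfying $\Gamma(U)=\Gamma$,
$$\mathcal L\ge c\,\alpha\min\{1,(\Gamma d/n)^{1/4}\}.$$

(b) Let $\eta\le1/4$, $\varepsilon\le\varepsilon_0(\alpha)$ and $d\ge d_0(\alpha,\eta,\varepsilon)$. Let $\Gamma\le e^{d/100}$ be a positive integer. With binary self-masked covariates satisfying Assumption 3.5 and $\Gamma_\eta(\pi)\le\Gamma$,
$$\mathcal L\ge\varepsilon\qquad\text{whenever}\qquad n\le\Gamma\,d^{\log(1/\varepsilon)/(40\eta)}.$$

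(c) If $V$ is unrestricted, then under MCAR, $\mathcal L\ge\alpha/16$ whenever $n\le\binom d{d/2}$.

In (a) and (b) we have $V\le(d+1)\log2$, so these bounds match Theorems 3.3 and 3.6.

## 4 Conclusion and future work

For scores of finite resolution, the number of masks does not determine the cost of mask-conditional calibration. The cost is governed by the information that the mask carries about its driver. Under overlap, only the information shared among the missingness indicators remains, up to a polynomial factor.

**Limitations.** The results concern sample complexity, and the search over candidates is not computationally efficient. The full-mask guarantee is an average over masks, so individual rare masks may be miscalibrated. We do not claim that $\Gamma_\eta(\pi)$ is the right measure for every individual mask law. Extending Theorem 3.7 to Markov masks, and finding efficient algorithms, are natural next steps.

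# Appendix

## A Related Work

**Prediction sets with missing values.** Zaffran et al. (2023, 2024) obtain guarantees for every mask under MCAR. Their methods either need calibration masks nested in the test mask, or hide further features of the test point. Fan et al. (2025) allow any mechanism given a likelihood ratio, and pay its estimation error in total variation. Kong et al. (2026) use weighted and localized calibration across masks. Moayedikia (2026) obtains validity under any mechanism if score quantiles are ordered by mask inclusion. These works aim at each individual mask. We average over masks and also require agreement with the oracle. To our knowledge, no polynomial sample bound for this task was known for the unknown MNAR mechanisms treated here. Without structure, the cost is of the order of the number of masks (Areces et al., 2024).

**The bound of Fan et al. (2026).** Their Theorem 3.7 subtracts $(1-\alpha)\Delta_{K,m}$ from $1-\alpha$. Here $\Delta_{K,m}$ is at least the $L^2$ distance from $\mathbf 1\{M=m\}/\pi_m$ to a space of dimension $p=n_{\rm tree}+d+1$. Let $\Pi$ project onto that space. The functions $e_m=\mathbf 1\{M=m\}/\sqrt{\pi_m}$ are orthonormal, so $\sum_m\|\Pi e_m\|^2\le p$. A positive bound needs $\Delta_{K,m}<1$, which forces $\|\Pi e_m\|^2>1-\pi_m$. Summing shows that at most $p$ masks qualify.

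**Borrowed tools.** Lemma B.1 is a selection by pairwise tests in the style of Baraud et al. (2017). Lemma B.2 combines Maurey's sampling argument (see Barron, 1993) with standard importance sampling bounds (Agapiou et al., 2017; Chatterjee and Diaconis, 2018). The quantity $\Gamma_\eta$ is a $\chi^2$ analogue of Wyner's (1975) common information. The transform $T_F$ is that of distributional conformal prediction (Chernozhukov et al., 2021). We also use biased Fourier analysis (O'Donnell, 2014) and the potential argument of Hardt and Rothblum (2010). The exponent $1/4$ is the one familiar from convex aggregation (Tsybakov, 2003), and Theorem 3.9(c) uses additive secret sharing.

## B Generalization error

We use three standard facts.

**(F1)** Any $P$ polynomials of degree at most $d$ in $v$ real variables have at most $(8edP)^v$ sign patterns in $\{-,0,+\}^P$ (Warren's theorem; see Goldberg and Jerrum, 1995).

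**(F2)** Suppose a class of sets has at most $H$ traces on any $2n$ points, and let $x\ge8/n$. The probability that $n$ i.i.d. points miss some member of mass greater than $x$ is at most $2H2^{-nx/2}$ (Blumer et al., 1989).

**(F3)** If $|f|\le1$ and $A$ ranges over a class of VC dimension $v$, then $\mathbb E\sup_A|(P_n-P)f\mathbf 1_A|\le C\sqrt{v/n}$.

**Lemma B.1.** Conditionally on the first fold, every candidate $F_0$ satisfies
$$\mathbb E\,D(\hat F,F^\star)^2\le34\,D(F_0,F^\star)^2+128\,\kappa(F_0)/n .$$

*Proof.* Write $\delta=D(F_0,F^\star)$, $D_F=D(F,F_0)$ and $\ell=\ell_{F,F_0}$. Evaluating the kernels at $t(M)$, we have $\ell=(F-F_0)(F+F_0-2\cdot\mathbf 1\{S\le t\})$. Therefore
$$|\ell|\le1,\qquad\mathbb E\ell^2\le4D_F^2,\qquad\mathbb E\ell\ge D_F^2-2D_F\delta\ge\tfrac34D_F^2-4\delta^2 .$$
Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, we get $\mathbb Ee^{-\ell/16}\le\exp\{-(D_F^2/2-4\delta^2)/16\}$. Put
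$$W=\max_F\{D_F^2/2-4\delta^2-P_n\ell_{F,F_0}-16\kappa(F)/n\}.$$
Then $\mathbb Ee^{nW/16}\le\sum_Fe^{-\kappa(F)}\le1$, so $\mathbb EW\le0$.

Let $W'=W+4\delta^2+16\kappa(F_0)/n$. Every $F$ satisfies $\Lambda(F,F_0)\ge D_F^2/2-W'$. As $\Lambda$ is antisymmetric,
$$D_{\hat F}^2/2-W'\le\max_G\Lambda(\hat F,G)\le\max_G\Lambda(F_0,G)\le W'.$$
Take expectations and use $D(\hat F,F^\star)^2\le2D_{\hat F}^2+2\delta^2$. ∎

**Lemma B.2.** Suppose $\mathbb P(M=m\mid U)=\nu(m)\lambda_U(m)$ with product functions $\lambda_u$. Let $u\mapsto G_u$ be a measurable map into a dictionary $\mathcal E$, and set $\bar G(t\mid m)=\mathbb E[G_U(t\mid m)\mid M=m]$. For every $N$ there are an unrounded gate $\gamma$ and kernels $G_1,\dots,G_N\in\mathcal E$ with
$$D\Big(\sum_k\gamma_kG_k,\ \bar G\Big)^2\le128\,\psi_U(N).$$

*Proof.* Draw $U_1,\dots,U_N$ independently from the law of $U$. Let $\tilde G$ be the mixture of the $G_{U_k}$ with the gate defined by the $\lambda_{U_k}$. Fix $m$ with $\pi_m>0$, and put
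$$w_k=w(U_k,m),\qquad H(t)=\frac1N\sum_kw_kG_{U_k}(t\mid m).$$
Then $\mathbb EH=\bar G(\cdot\mid m)$ and $H=H(\infty)\tilde G(\cdot\mid m)$. Hence
$$\|\tilde G-\bar G\|_m\le|H(\infty)-1|+\|H-\mathbb EH\|_\infty\le2\|H-\mathbb EH\|_\infty .$$

Split $w_k=w_k'+w_k''$ with $w_k'=w_k\mathbf 1\{w_k\le N\}$. Let $A'$ and $A''$ be the sup norms of the corresponding centered parts of $H$. Clearly $\mathbb EA''\le2\mathbb Ew_1''$.

To bound $A'$, replace $G_{U_k}(t\mid m)$ by $\mathbf 1\{t_k\le t\}$ with $t_k\sim G_{U_k}(\cdot\mid m)$. By Jensen's inequality this can only increase the second moment. Symmetrize, sort the $t_k$, and apply Doob's $L^2$ inequality to the partial sums. This gives $\mathbb E(A')^2\le16\,\mathbb E(w_1')^2/N$.

Since $\|\tilde G-\bar G\|_m\le1$, we conclude that
$$\mathbb E\|\tilde G-\bar G\|_m^2\le8\,\mathbb E(A')^2+4\,\mathbb EA''\le128\,\mathbb E\big[w_1\min\{1,w_1/N\}\big].$$
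The average of the right side over $m\sim\pi$ is $128\,\psi_U(N)$. Some realization does at least as well. ∎

**Lemma B.3.** For $N\le n$ we have $\log|\mathcal W_N|\le CNd\log(nd)$. Any fixed rounded gate differs from its representative in $\mathcal W_N$ on a set of expected $\pi$-mass at most $CNd\log(nd)/n$.

*Proof.* The rounded gate at $m$ is determined by the signs of $n\lambda^k(m)-i\sum_l\lambda^l(m)$, for $k\le N$ and $0\le i\le n$. These are polynomials of degree $d$ in $2dN$ parameters. By (F1), there are at most $e^{CNd\log(nd)}$ restrictions to any $2n$ masks. This proves the first claim. For the second, apply (F2) to the sets on which rounded gates differ from the fixed one, and integrate over $x$. ∎

**Lemma B.4.** We have $\mathcal R\le C\big(\mathbb E\,D(\hat F,F^\star)^2\big)^{1/2}+C(d/n)^{1/4}$.

*Proof.* We may assume $d\le n$. Condition on the first two folds. Write $\beta=1-\alpha$ and $e(m)=\|\hat F-F^\star\|_m$. Let $T,T^\star$ be the transforms of a record under $\hat F,F^\star$. Then $T^\star$ is uniform given $M$, and $|T-T^\star|\le e(M)$. Norms below are in $L^2(\pi)$.

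For affine $g$, let $\bar g$ be $g$ clipped to $[0,1]$. The pinball loss of $\bar g$ minus that of the constant $\beta$ is
$$f_g=\int_\beta^{\bar g(M)}(\mathbf 1\{T\le x\}-\beta)\,dx=\int_0^1\big(\mathbf 1\{x<g(M)\}-\mathbf 1\{x<\beta\}\big)\big(\mathbf 1\{T\le x\}-\beta\big)\,dx .$$
The first form gives
$$Pf_g\ge\tfrac12\|\bar g-\beta\|^2-\|e\|\,\|\bar g-\beta\|\ge\tfrac14\|\bar g-\beta\|^2-\|e\|^2 .$$
The second form and (F3) give $\mathbb E\sup_g|(P_{n+1}-P)f_g|\le C\sqrt{d/n}$.

Now let $g$ be the fit at the true test response. Clipping does not increase the loss, because $T\in[0,1]$. So $P_{n+1}f_g\le0$, and
$$\mathbb E\|\bar g-\beta\|^2\le4\|e\|^2+C\sqrt{d/n}.$$
Let $A_g$ be the event that $\mathbf 1\{T\le g(M)\}\ne\mathbf 1\{T^\star\le\beta\}$. It implies $|T^\star-\beta|\le|\bar g(M)-\beta|+e(M)$, so $P(A_g)\le2\|\bar g-\beta\|+2\|e\|$. By exchangeability, the conditional risk is $\mathbb EP_{n+1}(A_g)$. By (F3), this is at most $\mathbb EP(A_g)+C\sqrt{d/n}$. Averaging over the first two folds completes the proof. ∎

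Take the mixture of Lemma B.2 and round its gate, which moves it by at most $N/n$ in every $\|\cdot\|_m$. Replace the rounded gate by its representative and call the result $F_0$. Lemmas B.1, B.3 and B.4 then give the following bound.

**Proposition B.5.** In the setting of Lemma B.2, for every $N\le n$ and every dictionary $\mathcal E$ used by the procedure,
$$\mathcal R\le C\Big(D(\bar G,F^\star)^2+\psi_U(N)+\frac{N(\log|\mathcal E|+d\log(nd))}{n}\Big)^{1/2}+C\Big(\frac dn\Big)^{1/4}.$$

## C Proof of Theorem 3.7

Let $(Z,M)$ be $\eta$-erasable with $\eta\ge16/b$. We use (1) to define the law of $Z$ given $M=m$ at every $m$. Fix an integer $k\ge1$ and a function $h:\mathcal Z\times\{0,1\}^d\to[0,1]$. We first compress the single function
$$c(m)=\mathbb E[h(Z,m)\mid M=m].$$

Let $\mathcal D$ consist of the functions $m\mapsto h(z,m)\mathbf 1\{m_J=a\}$, with $z\in\mathcal Z$, $|J|\le k$ and $a\in\{0,1\}^J$. Then $|\mathcal D|\le e^V(2d+1)^k$. Let $\mathcal K$ be the compact convex set of their linear combinations whose coefficients have $\ell_1$-norm at most $K_0=(4d+1)^k$.

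For $B\subseteq[d]$, a *$B$-fiber* is a set of masks on which $m_{B^c}$ is fixed. Define
$$\mathrm{dist}_B^2=\mathbb E\Big[\min_{f\in\mathcal K}\mathbb E\big[(c(M)-f(M))^2\mid M_{B^c}\big]\Big].$$

**Lemma C.1.** If $B$ contains each index independently with probability $1/b$, then $\mathbb E_B\,\mathrm{dist}_B^2\le4^{-k}$.

*Proof.* Couple $B\subseteq R$ by keeping each element of $R$ with probability $1/(b\eta)$. Put
$$c_R(m)=\sum_zQ(z\mid R,m_{R^c})\,h(z,m),\qquad c^B(m)=\mathbb E[c_R(m)\mid B].$$
For a function of $B$, let $E_j$ average over the membership of $j$, and let $\nabla_J=\prod_{j\in J}(I-E_j)$. Define
$$a^B(m)=\sum_{|J|\le k}(-1)^{|J|}\nabla_Jc^B(m).$$

*Step 1: $a^B$ is close to $c$.* Fix $m$. Expand $c_R(m)=\sum_A\theta_A\varphi_A(R)$ in the orthonormal product basis for $R$. Then $\theta_\emptyset=c(m)$ and $\sum_A\theta_A^2\le1$. The indicators of $j\in R$ and $j\in B$ have correlation
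$$\rho=\Big(\frac{1-\eta}{\eta(b-1)}\Big)^{1/2}\le(b\eta)^{-1/2}\le\frac14 .$$
Hence $c^B(m)=\sum_A\rho^{|A|}\theta_A\tilde\varphi_A(B)$, where $\tilde\varphi_A$ is the corresponding basis for $B$.

We have $\nabla_J\tilde\varphi_A=\mathbf 1\{J\subseteq A\}\tilde\varphi_A$. So passing from $c^B$ to $a^B$ multiplies the coefficient of $A$ by $\sum_{i\le k}(-1)^i\binom{|A|}i$. This multiplier is $1$ for $A=\emptyset$ and $0$ for $1\le|A|\le k$. Its absolute value never exceeds $2^{|A|}$. Therefore
$$\mathbb E_B\big(a^B(m)-c(m)\big)^2\le\sum_{|A|>k}4^{-|A|}\theta_A^2\le4^{-k}.$$

*Step 2: on each $B$-fiber, $a^B$ agrees with a member of $\mathcal K$.* The function $\nabla_Jc^B$ is a combination of functions $c^{B'}$ with $B'\triangle B\subseteq J$. Its coefficients do not depend on $m$ and have $\ell_1$-norm at most $2^{|J|}$.

Each $c^{B'}(m)$ is an average of the $h(z,m)$ with weights that depend on $m$ only through $m_{(B')^c}$. Since $(B')^c\subseteq B^c\cup J$, these weights depend only on $m_J$ within a $B$-fiber. On that fiber, $c^{B'}$ is thus a combination of members of $\mathcal D$ with $\ell_1$-norm at most $2^{|J|}$. The total norm is at most $\sum_{|J|\le k}4^{|J|}\le K_0$.

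Averaging Step 1 over $M$ proves the lemma. ∎

**Lemma C.2.** There is a family $\mathcal C(h)$ of functions $\{0,1\}^d\to[0,1]$, depending only on $h,b,k$, with
$$\log|\mathcal C(h)|\le(V+1)^b(2d)^{Cbk}.$$
For every erasable pair as above, some member is within $(2b+1)2^{-k}$ of $c$ in $L^2(\pi)$.

*Proof.* Assign the coordinates independently and uniformly to $b$ blocks. By Lemma C.1, some partition $B_1,\dots,B_b$ satisfies $\sum_i\mathrm{dist}_{B_i}\le b2^{-k}$. Fix it. Draw independent masks $M^{(1)},\dots,M^{(n_0)}$ from $\pi$, where
$$n_0=\big\lceil2\cdot16^k(K_0+1)^4\log\big(2(|\mathcal D|+1)^2\big)\big\rceil\le(V+1)(2d)^{Ck}.$$

*Step 1: reconstruction.* Let $c_0$ be $c$ rounded to multiples of $2^{-k}$. Given $c_{i-1}$, consider each $B_i$-fiber $\{m_{B_i^c}=v\}$. Choose $f_v\in\mathcal K$, by a fixed rule, to minimize
$$\sum_{l\le n_0}(f-c_{i-1})^2\big(M^{(l)}_{B_i},v\big).$$
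On that fiber, let $c_i$ be $f_v$ clipped to $[0,1]$.

*Step 2: the errors add.* Because $\pi$ is a product law, $c_{i-1}$ is independent of the $i$-th blocks of the sampled masks. Condition on $c_{i-1}$ and work on one fiber, under the law of $M_{B_i}$. Let $\Pi$ be the $L^2$ projection onto $\mathcal K$ on this fiber. Convexity and empirical optimality give
$$\|f_v-\Pi c_{i-1}\|^2\le\|f_v-c_{i-1}\|^2-\|\Pi c_{i-1}-c_{i-1}\|^2\le2(K_0+1)^2\max_{f,f'}|(P_{n_0}-P)ff'|,$$
where $f,f'$ range over $\mathcal D\cup\{c_{i-1}\}$. By Hoeffding's maximal inequality and the choice of $n_0$, the right side has expectation at most $4^{-k}$.

Both $\Pi$ and clipping are nonexpansive. In $L^2$ over the sample and $M$, it follows that
$$\|c_i-c\|\le2^{-k}+\|\Pi c_{i-1}-\Pi c\|+\|\Pi c-c\|\le2^{-k}+\|c_{i-1}-c\|+\mathrm{dist}_{B_i}.$$
Summing over $i$, some realization of the sample has $\|c_b-c\|_{L^2(\pi)}\le(2b+1)2^{-k}$.

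*Step 3: counting.* Consider the grid of masks $(M^{(l_1)}_{B_1},\dots,M^{(l_b)}_{B_b})$, which has at most $n_0^b$ points. By induction on $i$, the values of $c_0$ on this grid determine $c_i$ at every mask whose blocks $i+1,\dots,b$ take sampled values. So $c_b$ is determined everywhere by the partition, the sample and the grid values. The reconstruction uses neither $\pi$ nor $Q$. Let $\mathcal C(h)$ be the set of all its possible outputs. Then
$$\log|\mathcal C(h)|\le d\log b+n_0d\log2+n_0^b\log(2^k+1).\qquad∎$$

**Completion of the proof.** Take $k=\lceil\log_2((2b+1)L^2)\rceil$, so that Lemma C.2 gives error at most $L^{-2}$. Let $r_0=\lceil VL^3\rceil$. For each $m$ we construct laws $\mu_r(\cdot\mid m)$ on $\mathcal Z$, starting from the uniform law $\mu_1$. Let $F_r$ be the kernel of $s(z,m)$ under $\mu_r$.

For $1\le l\le L$, define
$$h_{r,l}(z,m)=\mathbb P_\xi\big(T_{F_r}(s(z,m),m,\xi)\le l/L\big),\qquad e_{r,l}(m)=\mathbb E[h_{r,l}(Z,m)\mid M=m]-l/L .$$
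The $\mu_r$-mean of $h_{r,l}$ is exactly $l/L$. By Lemma C.2, choose $\hat e_{r,l}$ with $\hat e_{r,l}+l/L\in\mathcal C(h_{r,l})$ and $\|\hat e_{r,l}-e_{r,l}\|_{L^2(\pi)}\le L^{-2}$. Update
$$\mu_{r+1}(z\mid m)\propto\mu_r(z\mid m)\exp\Big(\frac4L\sum_l\hat e_{r,l}(m)\,h_{r,l}(z,m)\Big).$$

Let $\mu^\star$ be the true law of $Z$ given $M=m$. As a function of $z$, the exponent has range at most $\frac4L\sum_l|\hat e_{r,l}|$. Hoeffding's lemma and the Cauchy–Schwarz inequality give
$$\mathrm{KL}(\mu^\star\|\mu_{r+1})-\mathrm{KL}(\mu^\star\|\mu_r)\le\frac1L\sum_l\big(2\hat e_{r,l}^2-4\hat e_{r,l}e_{r,l}\big)=\frac2L\sum_l\big[(\hat e_{r,l}-e_{r,l})^2-e_{r,l}^2\big].$$
The initial divergence is at most $V$. Summing over $r\le r_0$ and averaging over $M$, we find a round $r$ with
$$\sum_l\mathbb E\,e_{r,l}(M)^2\le L\Big(\frac V{2r_0}+L^{-4}\Big)\le L^{-2}.$$

Since $\mu_r$ has full support, every possible score is an atom of $F_r$. So $\{S\le t\}=\{T_{F_r}\le F_r(t\mid M)\}$ almost surely. Given $M=m$, the distribution function of $T_{F_r}$ vanishes at $0$ and equals $l/L+e_{r,l}(m)$ at $l/L$. By monotonicity,
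$$\|F_r-F^\star\|_m\le1/L+\max_l|e_{r,l}(m)|.$$
Hence $D(F_r,F^\star)\le2/L$.

Let $\mathcal E_{b,L}$ contain all kernels $F_r$, $r\le r_0$, that arise from any sequence of choices in the families $\mathcal C(h_{r,l})$. Its logarithmic size is at most $\log r_0+r_0L(V+1)^b(2d)^{Cbk}$, which gives the stated bound. ∎

## D Proofs of the upper bounds

### D.1 Proof of Proposition 3.1

Let $f(m)=\mathbf 1\{m_j=a\}$, which is affine and nonnegative. Let $\hat g$ be the fit at the true test response. The right derivative of the pinball objective in the direction $f$ is nonnegative:
$$\sum_if(M^i)\big(\mathbf 1\{T^i\le\hat g(M^i)\}-(1-\alpha)\big)\ge0 .$$
The $n+1$ terms are exchangeable, so the test term has nonnegative expectation. ∎

### D.2 Proof of Theorem 3.3

Apply Proposition B.5 to the variable $(U,Z)$, which has the same ratio $w$ as $U$. Take $G_{(u,z)}(t\mid m)=\mathbf 1\{s(z,m)\le t\}$. Then $\bar G=F^\star$ and $\log|\mathcal E_0|\le V$, which gives the first bound. If $\Gamma(U)\bar V\le n$, choose $N=\lceil(\Gamma(U)n/\bar V)^{1/2}\rceil\le n$. Otherwise the second bound is trivial. ∎

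### D.3 Proof of Proposition 3.4

For (i), take $\nu=\pi$ and $\lambda=1$. For (ii), take $\nu=1$ and $\lambda_u(m)=\prod_j\mathbf 1\{m_j=u_j\}$. For (iii), note that every $U$ satisfies
$$\Gamma(U)=\sum_{m:\pi_m>0}\frac{\mathbb E[\mathbb P(M=m\mid U)^2]}{\pi_m}\le\sum_m\sup_u\mathbb P(M=m\mid U=u).\tag{2}$$
Write $M_j=\mathbf 1\{\zeta_j\le\phi_j(\langle a_j,U\rangle)\}$ with independent uniform $\zeta_j$. For fixed $\zeta$, these are indicators of $d$ half-spaces in $\mathbb R^r$, so at most $(d+1)^r$ masks occur as $u$ varies. Each supremum in (2) is at most the probability, over $\zeta$, that $m$ is one of them. Sum over $m$. ∎

### D.4 Proof of Theorem 3.6

*Step 1: attach a mixing variable to the data.* Let $p_j$ be the probabilities in Assumption 3.5. Draw $M'_j$ conditionally independently with probabilities $(p_j-\eta)/(1-2\eta)$. Flipping each bit of $M'$ independently with probability $\eta$ produces a mask $M$ with the correct joint law with $Z$.

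Choose a mixture representation of $\pi$ with probabilities $q_j(u)\in[\eta,1-\eta]$ and $\Gamma(U)\le2\Gamma_\eta(\pi)$. The mixture with probabilities $q_j'=(q_j-\eta)/(1-2\eta)$ is also sent to $\pi$ by the flips. The flip operator is invertible, so this second mixture is the law of $M'$. We may therefore draw $U$ from its posterior given $M'$, conditionally independently of $Z$ and of the flips. Then $(U,M)$ has the chosen law.

*Step 2: erasability.* Condition on $U=u$. The pairs $(M_j',M_j)$ are independent, and $Z\perp M\mid M'$. Moreover,
$$\mathbb P(M_j'=1\mid M_j=1)-\mathbb P(M_j'=1\mid M_j=0)=(1-2\eta)\frac{q_j'(1-q_j')}{q_j(1-q_j)}\in[0,1-2\eta],$$
because $q_j$ is at least as close to $1/2$ as $q_j'$. So the two conditional laws of $M_j'$ share a component of mass $\eta$. Let $R$ be the set of indices at which $M_j'$ is drawn from that component. Then $M'$, and hence $Z$, is generated from $(R,M_{R^c})$. This is (1).

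*Step 3: conclusion.* Take $b=\lceil16/\eta\rceil$, $L=\lceil C_1/\varepsilon\rceil$ and $N=\lceil C_1\Gamma(U)/\varepsilon^2\rceil$, with $C_1$ a large constant. Apply Theorem 3.7 to the law given $U=u$, and let $G_u$ be the first suitable member of $\mathcal E_{b,L}$. Jensen's inequality gives $D(\bar G,F^\star)\le2/L$. Also $\psi_U(N)\le\varepsilon^2/C_1$.

Put $H=(d(V+2))^{\log(1/\varepsilon)/\eta}$. Since $\varepsilon\le\eta\le1/4$, each of $b$, $L$, $d$, $1/\varepsilon$ and $\log|\mathcal E_{b,L}|$ is at most $H^C$. By (2), $\log\Gamma_\eta(\pi)\le d$. Suppose $n\ge\Gamma_\eta(\pi)H^{C_2}$ with $C_2$ large. Then $b,L,N\le n$, and Proposition B.5 gives $\mathcal R\le\varepsilon$. ∎

## E Proof of Theorem 3.9

In each construction, one label has score $1$ and the other has score $0$. Let $p(m)=\mathbb P(S=1\mid M=m)\ge1/4\ge\alpha$. The oracle always keeps the label of score $0$ and drops the other with probability $\alpha/p(m)$.

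Let $a(X)\in[0,2]$ be the expected number of labels that the procedure drops, given $X$ and the data. Let $\bar a(m)$ be its average over $X$ given $M=m$. The excess size is then $\alpha/p(m)-\bar a(m)$.

### E.1 An ideal family

Suppose $M$ is uniform on $K'$ masks. Given $M=m$, let $X$ have a known law, and let $S$ be independent of $X$ with $p(m)=1/2-\tau_m/4$. Draw the $\tau_m$ independently and uniformly from $\{0,\delta\}$, where $\delta\le1$. We claim that
$$n\delta^2\le K'\quad\Longrightarrow\quad\mathbb E_\tau\mathcal L\ge\alpha\delta/16.\tag{3}$$

Since $p\le1/2$, the miscoverage at $m$ is at least $p\bar a$. The loss at $m$ is therefore at least
$$(p\bar a-\alpha)_++(\alpha/p-\bar a)_+\ge\tfrac14|\bar a-\alpha/p|.$$
The two possible values of $\alpha/p$ differ by at least $\alpha\delta$. With the other parameters fixed, the two laws of the data have Kullback–Leibler divergence at most $n\delta^2/(4K')\le1/4$. Their total variation distance is thus at most $1/2$. As $\bar a(m)$ is a statistic, Le Cam's two-point bound gives $\mathbb E|\bar a-\alpha/p|\ge\alpha\delta/4$. This proves (3).

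### E.2 Part (c)

Let the observed set be uniform among the subsets $A\subseteq[d]$ of size $d/2$, independently of the data. Let $Y$ be a uniform sign. Given $Y$, and independently for each $A$, draw signs $(W_{j,A})_{j\in A}$ with density $1+\frac{\tau_A}2Y\prod_jW_{j,A}$ relative to the uniform law. Covariate $j$ encodes $(W_{j,A})_{A\ni j}$. When $A$ is observed, set $S=\mathbf 1\{Y\prod_jW_{j,A}=-1\}$.

Every other set has a hidden sign, so its visible signs are independent noise. This is an ideal family with $\delta=1$ and $K'=\binom d{d/2}$. Apply (3). ∎

### E.3 Part (a)

Let $\delta=\min\{1,(\Gamma d/(32n))^{1/4}\}$ and $K=\lceil n\delta^2/\Gamma\rceil\le n$. For $d\ge32$ we have $K\delta^2\le d/16$ and $\delta\ge n^{-1/4}$.

The first $r$ covariates form a uniform sign vector $U$, and each is missing exactly when it equals $+1$. The other $d'\ge d/2$ covariates form a sign vector $W$. Its observed set is uniform among sets $A_1,\dots,A_K$, independently of the data. Thus $U$ is a driver with $\Gamma(U)=2^r$.

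Let $\chi_k(w)=\sigma_k\prod_{j\in A_k}w_j$ for fixed signs $\sigma_k$. When $A_k$ is observed, set $S=\mathbf 1\{Y\chi_k(W)=-1\}$. Given $U=u$, draw $(W,Y)$ with density proportional to
$$q_u(w,y)=\prod_{k\le K}\big(1+\tau_{u,k}\,y\,\chi_k(w)\big),$$
or uniformly if $q_u\equiv0$. Then flip $Y$ with probability $1/4$.

Averaging $q_u$ over the coordinates outside $A_k$ gives $1+\tau_{u,k}y\chi_k+J_{u,k}$. Here $J_{u,k}$ collects the terms of the product indexed by sets $I\not\subseteq\{k\}$ with $\triangle_{l\in I}A_l\subseteq A_k$. Choose the sets $A_k$ and the signs $\sigma_k$ independently and uniformly. Each such inclusion has probability $(3/4)^{d'}$, and distinct terms are orthogonal under the random signs. Hence
$$\mathbb E\|J_{u,k}\|_2^2\le(1+\delta^2)^K(3/4)^{d'}\le e^{d/16}(3/4)^{d/2}\le e^{-d/16}.$$

Normalizing at most doubles an $L^1$ distance to a density. So, given $U=u$, the law of $(W_{A_k},Y)$ is within total variation $\|J_{u,k}\|_2$ of the law with density $1+\frac12\tau_{u,k}y\chi_k$. Let $\Delta$ be the average of these distances over $(u,k)$. Two of the sets coincide with probability at most $n^22^{-d/2}<1/2$. We can therefore fix distinct sets, and signs, for which $\mathbb E_\tau\Delta\le2e^{-d/32}$. This fixes the score.

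The comparison laws form an ideal family with $K'=\Gamma K\ge n\delta^2$. Replacing the law of the calibration data by the ideal one changes $\mathcal L$ by at most $2n\Delta$. Replacing the law of the test record changes the coverage, $\bar a$ and $\alpha/p$ by at most $\Delta$, $2\Delta$ and $4\Delta$ on average. By (3),
$$\mathbb E_\tau\mathcal L\ge\alpha\delta/16-2(2n+7)e^{-d/32}\ge\alpha\delta/32$$
for $d\ge d_0(\alpha)$, using $n\le e^{d/100}$ and $\delta\ge n^{-1/4}$. ∎

### E.4 Part (b)

Put $\rho=1-2\eta$ and $d'=d/2$. Let $k$ be the largest even integer with $\alpha\rho^{3k}/100\ge\varepsilon$. Since $\log(1/\rho)\le3\eta$, we have $k\ge\log(1/\varepsilon)/(10\eta)$ for $\varepsilon\le\varepsilon_0(\alpha)$. It therefore suffices to treat $n\le\Gamma d^{k/4}$. All limits below are as $d\to\infty$, uniformly in $\Gamma$ and $n$.

*Step 1: construction.* By the Gilbert–Varshamov bound, there are $\Gamma$ words in $\{\pm1\}^{d'}$ at pairwise distance at least $d'/4$. Let $\bar X=(U,W)$, with $U$ uniform on these words and $W$ independent and uniform on $\{\pm1\}^{d'}$. An entry is missing with probability $1-\eta$ if it equals $+1$, and with probability $\eta$ otherwise. By (2), $\Gamma_\eta(\pi)\le\Gamma$.

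Define unit vectors $\phi(u,w)=e_u\otimes(w/\sqrt{d'})^{\otimes k}$, with orthonormal $e_u$. Let $\Xi$ be a standard Gaussian tensor and $g(x)=\mathrm{sign}\langle\Xi,\phi(x)\rangle$. Take $S=Y\in\{0,1\}$ with
$$\mathbb P(Y=1\mid\bar X,M)=q(\bar X)=\frac{3+g(\bar X)}8\in\Big\{\frac14,\frac12\Big\}.$$
Since $q\le1/2$,
$$\mathcal L\ge\mathbb E\Big[\big(\mathbb E[aq\mid M]-\alpha\big)_++\big(\alpha/p(M)-\bar a(M)\big)_+\Big],\tag{4}$$
where the inner expectation is over the test record only.

*Step 2: the data say little about $g$.* Let $\Pi$ project onto the span of the $n$ calibration vectors $\phi(\bar X^i)$. The data depend on $\Xi$ only through $\Pi\Xi$. Replace this component by an independent copy. This gives a tensor $\Xi'$, and a function $g'$ with the law of $g$, that are independent of the data.

The Gaussians defining $g(x)$ and $g'(x)$ have correlation $1-\|\Pi\phi(x)\|^2$. Their signs therefore differ with probability at most $\|\Pi\phi(x)\|$. The matrix $\mathbb E\phi\phi^\top$ is block diagonal. With $W'$ an independent copy of $W$, each block has Frobenius norm
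$$\Gamma^{-1}\big(\mathbb E(\langle W,W'\rangle/d')^{2k}\big)^{1/2}\le\Gamma^{-1}(k/d')^{k/2}.$$
Thus $\mathbb E\|\Pi\phi(\bar X)\|^2\le n\Gamma^{-1}(k/d')^{k/2}\to0$. Replacing $g$ by $g'$ in $q$ and $p$ changes the prior average of (4) by at most $2\,\mathbb P(g(\bar X)\ne g'(\bar X))=o(1)$. From now on we may treat $g$ as independent of the function $a$.

*Step 3: ignoring $g$ is costly.* Put $v=\rho^{3k}/4$ and $\theta=3/8+v/24$. Bound the two positive parts in (4) from below by their arguments multiplied by $p(M)$ and $\theta p(M)$, respectively. Let $\tilde X=(\tilde U,\tilde W)$ be a conditionally independent copy of $\bar X$ given $M$, so that $p(M)=\mathbb E[q(\tilde X)\mid M]$. Averaging over $g$ gives the lower bound
$$\mathbb E\big[a(X)\,q(\tilde X)\,(q(\bar X)-\theta)\big]+\alpha\Big(\theta-\frac38\Big)=\frac1{64}\mathbb E\big[a(X)\,(\mathsf K(\bar X,\tilde X)-v)\big]+\frac{\alpha v}{24},\tag{5}$$
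where
$$\mathsf K(x,x')=\mathbb E\,g(x)g(x')=\frac2\pi\arcsin\langle\phi(x),\phi(x')\rangle\ge\frac12\langle\phi(x),\phi(x')\rangle\ge0 .$$

Let $\mu$ be the vector with entries $2M_j-1$ on the coordinates of $W$. Then $\mathbb E[\tilde W\mid M]=\rho\mu$. Since $k$ is even, Jensen's inequality gives
$$\mathbb E[\mathsf K(\bar X,\tilde X)\mid\bar X,M]\ge\tfrac12\,\mathbb P(\tilde U=U\mid U,M)\,\big(\rho\langle W,\mu\rangle/d'\big)^k .$$
This is at least $v$ unless $\langle W,\mu\rangle<\rho^2d'$ or the posterior probability of the true word is below $1/2$.

The first event has probability $o(1)$ by Hoeffding's inequality, because $\mathbb E\langle W,\mu\rangle=\rho d'$. On the second event, the likelihood ratios of the wrong words sum to more than $1$, and so do their square roots. By Markov's inequality, its probability is at most
$$\Gamma\big(2\sqrt{\eta(1-\eta)}\big)^{d'/4}\le e^{d/100}(3/4)^{d/16}=o(1).$$

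Since $0\le a\le2$, the quantity (5) is at least $\alpha\rho^{3k}/96-o(1)$. The prior average of $\mathcal L$ therefore exceeds $\varepsilon$ for large $d$, and so does $\mathcal L$ for some fixed $g$. ∎
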